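# Finite Witnesses of Asymmetry: A Spectral Gap Criterion for Wasserstein Tests of Invariance

Claude

*Autonomous unpublished manuscript*

A random element of a compact group reveals, on average, a constant fraction of the worst-case asymmetry of any distribution. We ask whether a finite set of elements, fixed in advance, can do the same in Wasserstein distance, however small the asymmetry is. On spheres, and on every compact connected homogeneous manifold, we give a complete answer. For each $1\le p<\infty$, a finite set has this property for $W_p$ if and only if it has a spectral gap, while for $W_\infty$ no finite set has it. When such sets exist, they come arbitrarily close to the approximation factor $2$ of Haar averaging. In dual form, every mean-zero Lipschitz function on a sphere of dimension at least two is a sum of Lipschitz coboundaries of finitely many fixed rotations. Finally, we show that homogeneity cannot be dropped. For rotations acting on pairs of vectors and $1<p\le2$, the best finite sets lose a factor of exact order $\log^{1/p}(1/\epsilon)$ at scale $\epsilon$.

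## 1. Introduction

To decide whether a distribution is symmetric, one transforms it and measures how far it has moved. Let a compact group $G$ act by isometries on a metric space, and let $W_p$ be the $p$-Wasserstein distance. For a probability measure $\mu$ and a set $S\subseteq G$, put

$$D_p(\mu;S):=\sup_{s\in S}W_p(\mu,s\mu).$$

Soleymani, Tahmasebi, Jegelka and Jaillet [1] formulate robust invariance testing as the choice between $\mathrm H_0: D_p(\mu;G)=0$ and $\mathrm H_1: D_p(\mu;G)\ge\epsilon$, for this and other invariant metrics. They show that the supremum is within a constant factor of the Haar average, which gives a randomized test. Their deterministic tests are specific to kernel distances, and for infinite groups they need more group elements as $\epsilon$ decreases: $\mathcal O(d^6/\epsilon)$ of them for $SO(d)$.

We ask whether the randomness and the dependence on $\epsilon$ can both be removed.

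**Given:** a group action and an exponent $p$.

**Wanted:** a finite set $S\subseteq G$ and a constant $K$ such that

$$D_p(\mu;G)\le K\,D_p(\mu;S)\qquad\text{for every probability measure }\mu. \tag{1}$$

We call such an $S$ a *witness set* for $W_p$, with *factor* $K$. The difficulty is that $S$ is chosen first. The measure may be singular, may be designed against $S$, and may vary on many scales far finer than the spacing of $S$.

**Theorem 1** (Informal version of Theorems 2 and 3). *On a compact connected homogeneous manifold and for $1\le p<\infty$, the witness sets are exactly the finite sets with a spectral gap. If one exists, then for every $\eta>0$ there is one with factor $2+\eta$.*

For example, three explicit rotations determine $D_2(\mu;SO(3))$ within a factor $48$ for every measure on the two-dimensional sphere.

**Method.** For $p>1$, we show that averaging over a set with a large spectral gap contracts the distance to the uniform measure. For $p=1$, the metric used in the experiments of [1], no finite average has this property. There we build a separate test function for each group element, by smoothing a Kantorovich potential at a scale that varies from point to point.

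Sections 2 and 3 cover earlier work and notation. Section 4 states the main results, Sections 5 and 6 apply them, and Section 7 treats actions that are not transitive. The proofs are in the appendices.

## 2. Related Work

Invariance tests based on random group elements or on the orbit average are developed in [1, 2]. Tahmasebi, Weber and Jegelka [3] approximate group averaging in Hilbert spaces by averaging over small random subsets.

Finite sets of rotations with a spectral gap were found by Margulis [4], Sullivan [5] and Drinfeld [6]. Lubotzky, Phillips and Sarnak [7] gave optimal examples, and Bourgain and Gamburd [8] and Benoist and de Saxcé [9] gave general criteria. A gap passes from $L^2$ to $L^p$ through the Mazur map, as in [10]. Slutsky [11] recently used a total variation form of the gap to solve the Borel Ruziewicz problem. These transfers do not cover transport distances. Already in the plane, $W_1$ does not embed in $L^1$ [12]. Moreover, Andoni, Naor and Neiman [13] proved that for $p>1$ there are no expanders with respect to $W_p$ on $\mathbb R^3$, so expansion by itself cannot imply (1).

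The closest result we know is due to Borda [14], who shows that a random walk with a spectral gap converges to Haar measure exponentially fast in $W_2$. That bound is absolute: it does not improve when the walk starts near equilibrium. With the triangle inequality it gives (1) only with $K$ of order $\log(1/D_p(\mu;S))$. We remove this loss for transitive actions and determine it for pairs of vectors.

Our argument for $p>1$ combines McCann's displacement interpolation [15] with the comparisons between transport and Sobolev norms of Loeper [16], Peyre [17] and Ledoux [18]. For $p=1$ we borrow the stopping set of the Calderón–Zygmund decomposition and Whitney's variable scale [19]. Section 7 adapts two ideas from [13]: chains of closely spaced atoms, and the use of Ball's Markov type [20] for Wasserstein distances.

## 3. Background

Until Section 7, $M$ is a compact connected Riemannian manifold of dimension $k\ge1$, and $G$ is a compact Lie group acting smoothly and transitively on $M$ by isometries. Spheres, Grassmannians, connected Stiefel manifolds and $SO(d)$ itself are examples. The normalized volume is $m$, and $\|\cdot\|_p$ is the norm of $L^p(m)$. We write $\langle h,v\rangle=\int h\,dv$ and $1/p+1/q=1$. Constants $c,C>0$ may change from line to line. They depend only on the action, on $p$, and on $S$ when one is fixed.

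Let $\mu^G$ be the Haar average of $g\mu$. On $M$ it always equals $m$. For any isometric action, convexity of $W_p^p$ and the triangle inequality give

$$W_p(\mu,\mu^G)\le D_p(\mu;G)\le 2W_p(\mu,\mu^G). \tag{2}$$

Let $S_n$ be the set of products of at most $n$ elements of $S\cup S^{-1}$, including the identity $e$. The triangle inequality also gives

$$D_p(\mu;S_n)\le n\,D_p(\mu;S). \tag{3}$$

For a finitely supported probability measure $\nu$ on $G$, put $\nu*\mu=\int s\mu\,d\nu(s)$ and $T_\nu h=\int h\circ s\,d\nu(s)$. Let $\lambda(\nu)$ be the norm of $T_\nu$ on the mean-zero functions in $L^2(m)$. A finite set $S$ *has a spectral gap* if $\lambda(\nu_S)<1$, where $\nu_S$ is uniform on $S_1$.

## 4. Main Results

Our first theorem says that a finite average with small $\lambda(\nu)$ detects almost the entire distance to invariance.

**Theorem 2** (Finite averages). *For each $1\le p<\infty$ there are $C,\theta>0$ such that, for every finitely supported probability measure $\nu$ on $G$ and every $\mu\in\mathcal P(M)$,*

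$$\big(1-C\lambda(\nu)^\theta\big)\,W_p(\mu,m)\le\Big(\int W_p(\mu,s\mu)^p\,d\nu(s)\Big)^{1/p}.$$

*One may take $\theta=2/(k+3)$ for $p=1$ and $\theta=2/(k+2)$ for $p=2$.*

Appendix B.1 contains the proof.

*Remark 4.1.* By (2), the right side bounds $D_p(\mu;G)$ up to a factor that tends to $2$ as $\lambda(\nu)\to0$. For $p=1$, Haar averaging does no better: a point mass on the unit sphere has $D_1(\mu;G)=\pi$ and Haar average $\pi/2$.

**Theorem 3** (Characterization of witness sets). *For a finite set $S\subseteq G$ and $1\le p<\infty$, the following are equivalent.*

1. *$S$ has a spectral gap.*
2. *For each $\eta\in(0,1/2)$, some $S_n$ with $n=\mathcal O(\log(1/\eta))$ is a witness set for $W_p$ with factor $2+\eta$.*
3. *$S$ is a witness set for $W_p$.*

This is proved in Appendix B.2. In particular, being a witness set does not depend on the finite exponent $p$, and the factor $2+\eta$ needs only $\eta^{-\mathcal O(1)}$ elements.

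For $p>1$, Theorem 2 follows from a contraction estimate, proved in Appendix A.2.

**Proposition 1** (Contraction). *Let $1<p<\infty$. For all $\nu,\mu$ as above and $0<t<1$,*

$$W_p(\nu*\mu,m)\le\Big(t+p\,\lambda_q\,(c_Mt^{-k})^{1/q}\Big)\,W_p(\mu,m).$$

*Here $\lambda_2=\lambda(\nu)$, and $\lambda_q=C\lambda(\nu)^{2/\max(p,q)}$ otherwise. The constant $c_M$ depends only on $M$, and equals $1$ if the Ricci curvature is nonnegative.*

*Remark 4.2.* There is no such contraction for $p=1$. Identify group elements that act identically, and choose $x_0$ so that the points $sx_0$, $s\in\operatorname{supp}\nu$, are distinct. Let $\mu\neq m$ agree with $m$ outside a tiny ball $B$ around $x_0$. Take a Kantorovich potential for $(\mu,m)$ that vanishes at $x_0$. Its copies on the balls $sB$ extend to a single $1$-Lipschitz function, so $W_1(\nu*\mu,m)=W_1(\mu,m)$.

At the other endpoint, witness sets disappear (Appendix A.3).

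**Proposition 2.** *No finite set is a witness set for $W_\infty$.*

Duality turns the case $p=1$ into a solution of the coboundary equation with no loss of regularity (Appendix A.4).

**Corollary 4.3.** *Suppose $S$ has a spectral gap. Every Lipschitz function $f$ on $M$ with $\int f\,dm=0$ can be written as*

$$f=\sum_{s\in S}(h_s-h_s\circ s),\qquad \sum_{s\in S}\operatorname{Lip}(h_s)\le C\operatorname{Lip}(f).$$

## 5. Testing Invariances via Witness Sets

A witness set gives a deterministic test that solves $|S|$ assignment problems, whatever the value of $\epsilon$.

**Algorithm 1** Testing with a witness set

**Input:** the empirical measure $\widehat\mu$ of $n$ i.i.d. samples from $\mu$, a witness set $S$ for $W_1$ with factor $K$, and $\epsilon>0$.

1. Compute $W_1(\widehat\mu,s\widehat\mu)$ for each $s\in S$.
2. Return $\mathrm H_1$ if the largest value exceeds $\epsilon/(2K)$, and $\mathrm H_0$ otherwise.

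We have $|D_1(\widehat\mu;S)-D_1(\mu;S)|\le2W_1(\widehat\mu,\mu)$. Hence an error of either type requires $W_1(\widehat\mu,\mu)\ge\epsilon/(4K)$. For $k\ge3$, Dudley's bound $\mathbb EW_1(\widehat\mu,\mu)\le Cn^{-1/k}$ [21] and McDiarmid's inequality give the following.

**Corollary 5.1.** *For $k\ge3$ and $\delta\in(0,1)$, both error probabilities of Algorithm 1 are at most $\delta$ once $n\ge C\big((K/\epsilon)^k+(K/\epsilon)^2\log(1/\delta)\big)$.*

## 6. Examples and Applications

### 6.1. Three Rotations of the Sphere

Let $S$ consist of the rotations of $\mathbb S^2$ through the angle $\arccos(-3/5)$ about the three coordinate axes. The uniform measure $\nu$ on $S\cup S^{-1}$ has $\lambda(\nu)=\sqrt5/3$ [7], so $\lambda(\nu^{*12})\le(5/9)^6<1/32$. Proposition 1 with $p=k=2$ and $t=1/4$ shows that $\nu^{*12}$ at least halves the distance to $m$. By (3), $W_2(\mu,m)\le12D_2(\mu;S)+\frac12W_2(\mu,m)$. Therefore

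$$\sup_{g\in SO(3)}W_2(\mu,g\mu)\le48\max_{s\in S}W_2(\mu,s\mu)\qquad\text{for all }\mu\in\mathcal P(\mathbb S^2).$$

### 6.2. Other Groups

Every sphere of dimension at least two has witness sets, by [4–6]. More generally, let $G$ be compact, connected and simple. Suppose $S$ generates a dense subgroup and its adjoint matrices have algebraic entries in a fixed basis. Then $S$ has a spectral gap on $G$ [9], so it is a witness set on every homogeneous manifold of $G$.

On the circle, Dirichlet's approximation theorem gives almost invariant characters for any finite set of rotations. Hence $SO(2)$ has no witness set.

## 7. Testing Invariances Beyond Transitive Actions

For general linear actions, a fixed finite set still works up to a logarithmic factor. This factor can be unavoidable.

**Theorem 4** (Sharp logarithmic loss).

*(a) Let $G$ be a nontrivial compact connected group of orthogonal maps of a Euclidean space. Suppose $S$ has a spectral gap for the action of $G$ on itself, and let $1\le p\le2$. If $\mu$ is supported in the unit ball and $D_p(\mu;S)\le\epsilon\le1/2$, then*

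$$D_p(\mu;G)\le C\epsilon\log^{1/p}(1/\epsilon).$$

*(b) Let $G=SO(d)$, $d\ge3$, act diagonally on $\mathbb R^d\times\mathbb R^d$, and let $1<p<\infty$. For every finite $S$ and all small $\epsilon>0$, some $\mu$ supported in the unit ball satisfies*

$$D_p(\mu;S)\le\epsilon,\qquad D_p(\mu;G)\ge c\,\epsilon\log^{1/p}(1/\epsilon).$$

Appendix B.3 contains the proof. Part (b) uses the three invariant coordinates of a pair of vectors, namely the entries of its Gram matrix, to hide the asymmetry from $S$.

## 8. Conclusion

For transitive actions, a finite set detects every Wasserstein asymmetry up to a constant factor exactly when it has a spectral gap. For pairs of vectors and $1<p\le2$, a logarithmic loss is necessary, and we have found its exponent. We have not decided whether the logarithm in Theorem 4(a) is needed for $SO(d)$, $d\ge3$, acting on a single copy of $\mathbb R^d$. The lower bound in Theorem 4(b) does not cover $p=1$, and we have not optimized the dependence of the constants on the dimension.

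## A. Proofs

Throughout, $T=T_\nu$, and $\lambda>0$ is any upper bound for $\lambda(\nu)$. We use freely that $m(B(x,r))\asymp r^k$ for $r\le2\operatorname{diam}M$.

### A.1. Three Standard Lemmas

For a signed measure $v$ of total mass zero, put

$$\|v\|_{-1,p}:=\sup\{\langle h,v\rangle: h\in C^\infty(M),\ \|\nabla h\|_q\le1\}.$$

Averaging $h\circ g$ against a smooth approximate identity on $G$ makes $h$ smooth and does not increase $\|\nabla h\|_q$. So Lipschitz test functions give the same supremum, and $\|\alpha-\beta\|_{-1,1}=W_1(\alpha,\beta)$.

**Lemma A.1** (cf. [17, 18]). *Let $1<p<\infty$ and $\alpha,\beta\in\mathcal P(M)$, with $\alpha\ge bm$ for some $b>0$. Then $W_p(\alpha,\beta)\le p\,b^{-1/q}\|\alpha-\beta\|_{-1,p}$.*

*Proof.* Assume the norm is finite. By Hahn–Banach, there is a vector field $V$ with $\langle h,\beta-\alpha\rangle=\int\nabla h\cdot V\,dm$ and $\|V\|_p=\|\alpha-\beta\|_{-1,p}$. The path $\alpha_u=(1-u)\alpha+u\beta$ solves the continuity equation with velocity $V\,dm/d\alpha_u$. Since $\alpha_u\ge(1-u)bm$, this velocity has $L^p(\alpha_u)$ norm at most $((1-u)b)^{-1/q}\|V\|_p$. The Benamou–Brenier inequality bounds $W_p(\alpha,\beta)$ by the integral of this quantity over $[0,1]$. ∎

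**Lemma A.2.** *For $1<q<\infty$ and smooth $h$, we have $\|\nabla Th\|_q\le\lambda_q\|\nabla h\|_q$.*

*Proof.* The operator $T$ commutes with $(-\Delta)^{1/2}$. On a compact manifold, $\|\nabla h\|_q\asymp\|(-\Delta)^{1/2}h\|_q$ [22], with equality for $q=2$. The operator $h\mapsto Th-\int h\,dm$ has norm $\lambda(\nu)$ on $L^2$, and norm at most $2$ on $L^1$ and $L^\infty$. Apply the Riesz–Thorin theorem. ∎

**Lemma A.3** (cf. [15]). *Let $1<p<\infty$, let $\mu$ be finitely supported, and let $(X,Y)$ be a $W_p$-optimal coupling of $\mu$ and $m$. Let $\gamma:[0,1]\to M$ be the almost surely unique minimizing geodesic from $X$ to $Y$. For $0<t<1$, the law $\mu_t$ of $\gamma(t)$ satisfies $\mu_t\le c_Mt^{-k}m$.*

*Proof.* Fix an atom $x$ of $\mu$. Off the cut locus of $x$, the map $y\mapsto\exp_x(t\exp_x^{-1}y)$ is injective. By Bishop's comparison theorem its Jacobian is at least $t^k/c_M$, with $c_M=1$ in nonnegative Ricci curvature. So the part of $\mu_t$ coming from $x$ is at most $c_Mt^{-k}m$.

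It remains to show that different atoms contribute on disjoint sets. Let $(x,y)$ and $(x',y')$ lie in the support of the coupling. Suppose their geodesics, of lengths $a$ and $b$, meet at time $t$. Cyclical monotonicity and convexity give

$$a^p+b^p\le\operatorname{dist}(x,y')^p+\operatorname{dist}(x',y)^p\le(ta+(1-t)b)^p+(tb+(1-t)a)^p\le a^p+b^p.$$

Equality forces $a=b$, and forces the broken path from $x$ to $y'$ through the meeting point to be minimizing. That path therefore has no corner. So the two geodesics coincide, and $x=x'$. ∎

### A.2. Proof of Proposition 1

By continuity, we may assume that $\mu$ is finitely supported. Put $w=W_p(\mu,m)$, and take $\mu_t$ from Lemma A.3. For smooth $h$, Hölder's inequality and Lemmas A.3 and A.2 give

$$\langle h,\nu*\mu_t-m\rangle=\langle Th,\mu_t-m\rangle\le\int_t^1\mathbb E\big[|\nabla Th|(\gamma(u))\operatorname{dist}(X,Y)\big]\,du\le(c_Mt^{-k})^{1/q}\lambda_q\|\nabla h\|_q\,w.$$

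By Lemma A.1, $W_p(\nu*\mu_t,m)\le p\lambda_q(c_Mt^{-k})^{1/q}w$. Also $W_p(\nu*\mu,\nu*\mu_t)\le W_p(\mu,\mu_t)\le tw$. Add the two bounds. ∎

### A.3. Proof of Proposition 2

Fix a finite set $S$, a point $x_0\in M$ and an integer $J\ge1$. Let $j(z)$ be the least $n\ge0$ with $z\in S_nx_0$, or $\infty$ if there is none. Put $r(z)=\epsilon(J-j(z))_+$. Choose $\epsilon$ so small that the balls $B(z,J\epsilon)$, $z\in S_Jx_0$, are disjoint and $J\epsilon$ is below the injectivity radius.

Let $\Psi_r$ push each punctured ball $B(z,r(z))\setminus\{z\}$ radially onto its boundary and fix all other points. Let $\mu$ be the image of $m$ under $\Psi_r$. For $s\in S$, the measure $s\mu$ is the image of $m$ under $\Psi_{r\circ s^{-1}}$.

The function $r\circ s^{-1}$ is supported in $S_Jx_0$ and differs from $r$ by at most $\epsilon$. So the two maps are everywhere within distance $\epsilon$, and $D_\infty(\mu;S)\le\epsilon$. However, $\mu$ gives no mass to the open ball $B(x_0,J\epsilon)$, while some $g\mu$ has $x_0$ in its support. Hence $D_\infty(\mu;G)\ge J\epsilon$, and $J$ was arbitrary. ∎

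### A.4. Proof of Corollary 4.3

Let $\mathcal V$ be the space of mean-zero signed measures with bounded density, normed by $\|\cdot\|_{-1,1}$. It is dense in the Lipschitz-free space of $M$, so its dual is the space of Lipschitz functions modulo constants. Theorem 3 and (2), applied to $m+\tau v$ for small $\tau$, give $\|v\|_{-1,1}\le C\max_{s\in S}\|v-sv\|_{-1,1}$.

Thus $(v-sv)_{s\in S}\mapsto\langle f,v\rangle$ is a well-defined functional of norm at most $C\operatorname{Lip}(f)$ on a subspace of $\mathcal V^S$ with the maximum norm. Extend it by Hahn–Banach to a tuple $(h_s)_{s\in S}$. The function $f-\sum_s(h_s-h_s\circ s)$ annihilates $\mathcal V$, so it is constant. Its mean is zero, so it vanishes. ∎

## B. Proofs of the Main Results

### B.1. Proof of Theorem 2

By enlarging $C$, we may assume that $\lambda$ is small.

For $p>1$, take $t=\lambda_q^{q/(q+k)}$ in Proposition 1 to get $W_p(\nu*\mu,m)\le C\lambda^\theta W_p(\mu,m)$. Convexity gives $W_p(\mu,\nu*\mu)^p\le\int W_p(\mu,s\mu)^p\,d\nu(s)$, and the triangle inequality completes this case.

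Now let $p=1$. Put $v=\mu-m$ and $w=W_1(\mu,m)$, and assume $w>0$. Set $\delta=\lambda^{2/(k+3)}$, which we may take to be at most $1/4$.

**Step 1: the transport density.** Take an optimal coupling of $\mu$ and $m$, and measurably choose a minimizing geodesic for each pair of points. Integrate the arc-length measures of these geodesics against the coupling, and divide by $w$. This gives a probability measure $\sigma$ on $M$.

A Lipschitz function of one variable has zero derivative almost everywhere on its zero set. So if a Lipschitz function $h$ vanishes outside a Borel set $B$, integration along the geodesics gives

$$|\langle h,v\rangle|\le w\operatorname{Lip}(h)\,\sigma(B). \tag{4}$$

**Step 2: smoothing at a variable scale.** Fix an $\operatorname{Ad}$-invariant inner product on the Lie algebra of $G$, and let $\xi$ be uniform in a small ball around $0$. If the ball is small enough, then for every $x\in M$:

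- the curve $r\mapsto\exp(r\xi)x$ has speed at most $1$;
- for $0<r\le\operatorname{diam}M$, the law of $\exp(r\xi)x$ is at most $Cr^{-k}m$.

The second property holds at one point $x$ because $\zeta\mapsto\exp(\zeta)x$ is a submersion at $0$. It passes to all points by transitivity and $\operatorname{Ad}$-invariance.

For a Lipschitz function $\ell:M\to[0,\operatorname{diam}M]$, define

$$\Theta_\ell(x)=\exp(\ell(x)\xi)\,x,\qquad P_\ell h(x)=\mathbb E\,h(\Theta_\ell(x)).$$

Since $G$ acts by isometries, the speed bound shows that $\Theta_\ell$ is $(1+\operatorname{Lip}\ell)$-Lipschitz for each $\xi$. This and $\operatorname{Ad}$-invariance give

$$\operatorname{Lip}(P_\ell h)\le(1+\operatorname{Lip}\ell)\operatorname{Lip}(h),\qquad(P_\ell h)\circ s=P_{\ell\circ s}(h\circ s). \tag{5}$$

The value $P_\ell h(x)$ depends on $\ell$ only through $\ell(x)$, and it equals $h(x)$ when $\ell(x)=0$.

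**Step 3: the choice of scale.** Consider the open set

$$\Omega=\{x:\ \sigma(B(x,r))>\delta^{-1}m(B(x,r))\text{ for some }r>0\},$$

and put $F=M\setminus\Omega$. The Vitali covering lemma gives $m(\Omega)\le C\delta$ and $\sigma|_F\le C\delta^{-1}m$. In particular, $F$ is nonempty. Define

$$L(x)=\delta\operatorname{dist}(x,F),$$

and let $\widetilde\sigma$ be the law of $\Theta_L(X)$, where $X\sim\sigma$ is independent of $\xi$. We claim that

$$\widetilde\sigma\le C\delta^{-k-1}m. \tag{6}$$

Points of $F$ do not move, so they contribute at most $C\delta^{-1}m$. The remaining points contribute a density which at $y$ is at most

$$C\int_{\{x\in\Omega:\ \operatorname{dist}(x,y)\le L(x)\}}L(x)^{-k}\,d\sigma(x).$$

Let $z\in F$ be nearest to $y$, and put $R=\operatorname{dist}(y,z)$. For $x$ in the domain of integration, $\frac34\operatorname{dist}(x,F)\le R\le\frac54\operatorname{dist}(x,F)$. Hence $L(x)\ge\frac45\delta R>0$ and $x\in B(z,2R)$. Since $z\in F$, the density is at most $C(\delta R)^{-k}\delta^{-1}m(B(z,2R))\le C\delta^{-k-1}$. This proves (6).

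As $\widetilde\sigma$ is a probability measure, its density has $L^2$ norm at most $C\delta^{-(k+1)/2}=C\delta/\lambda$. Therefore

$$\int|h|\,d\widetilde\sigma\le C\delta\qquad\text{whenever }\|h\|_2\le\lambda. \tag{7}$$

**Step 4: translates of the scale rarely compete with it.** For $g\in G$, let $B_g=\{x:L(gx)>L(x)/2\}$. If $x\in B_g$, then for every $\xi$,

$$\operatorname{dist}(g\Theta_L(x),gx)\le L(x)<2L(gx)\le\tfrac12\operatorname{dist}(gx,F).$$

So $g\Theta_L(x)\in\Omega$, and hence $\sigma(B_g)\le\int\mathbf 1_\Omega\circ g\,d\widetilde\sigma$.

Average this over $g=s$ and over $g=s^{-1}$, with $s\sim\nu$. Both $T\mathbf 1_\Omega$ and $T^*\mathbf 1_\Omega$ lie within $\lambda$ of the constant $m(\Omega)\le C\delta$ in $L^2$. By (7),

$$\int\big(\sigma(B_s)+\sigma(B_{s^{-1}})\big)\,d\nu(s)\le C\delta. \tag{8}$$

**Step 5: one test function for each $s$.** Let $f$ be smooth and $1$-Lipschitz. Define

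$$\ell_s=\min\big\{L\circ s^{-1},\ 2(L\circ s^{-1}-L)_+\big\},\qquad f_s=P_{\ell_s}f.$$

Then $\operatorname{Lip}(\ell_s)\le4\delta$, so $\operatorname{Lip}(f_s)\le1+4\delta\le2$. Since $\mu-s\mu=v-sv$,

$$(1+4\delta)\,W_1(\mu,s\mu)\ge\langle f_s,v\rangle-\langle f_s\circ s,v\rangle. \tag{9}$$

Outside $B_{s^{-1}}$ we have $\ell_s=0$, so $f_s=f$ there. Outside $B_s$ we have $\ell_s\circ s=\min\{L,2(L-L\circ s)_+\}=L$, so $f_s\circ s=P_L(f\circ s)$ there by (5). Now (4) gives

$$|\langle f_s-f,v\rangle|\le3w\,\sigma(B_{s^{-1}}),\qquad|\langle f_s\circ s-P_L(f\circ s),v\rangle|\le4w\,\sigma(B_s).$$

Insert these bounds in (9), average over $s$, and use (8):

$$(1+4\delta)\int W_1(\mu,s\mu)\,d\nu(s)\ge\langle f,v\rangle-\langle P_LTf,v\rangle-C\delta w.$$

To bound the middle term, differentiate $Tf\circ\Theta_L$ along the geodesics of Step 1 and average over $\xi$. This gives

$$|\langle P_LTf,v\rangle|\le(1+\delta)\,w\int|\nabla Tf|\,d\widetilde\sigma.$$

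By Lemma A.2, $\|\nabla Tf\|_2\le\lambda$, so (7) bounds the right side by $C\delta w$. Finally, the supremum of $\langle f,v\rangle$ over the admissible $f$ is $w$. We conclude that $\int W_1(\mu,s\mu)\,d\nu(s)\ge(1-C\delta)w$. ∎

### B.2. Proof of Theorem 3

**1 implies 2.** The measure $\nu_S^{*n}$ is supported in $S_n$, and $\lambda(\nu_S^{*n})\le\lambda(\nu_S)^n$. Apply Theorem 2 and (2).

**2 implies 3.** This follows from (3).

**3 implies 1.** Suppose $\lambda(\nu_S)=1$. The operator $T=T_{\nu_S}$ is self-adjoint and preserves each eigenspace of the Laplacian. Its spectrum is bounded away from $-1$, because $\nu_S(e)>0$. Hence there is a sequence of real eigenfunctions $\varphi$, with $-\Delta\varphi=\omega^2\varphi$, $\omega>0$ and $\|\varphi\|_2=1$, along which $\int\varphi\,T\varphi\,dm\to1$. Equivalently,

$$\max_{s\in S}\|\varphi-\varphi\circ s^{-1}\|_2\to0. \tag{10}$$

We turn these functions into almost invariant measures, using a maximal function of Peetre type and a variant of the Mazur map. For $\psi$ in the eigenspace of $\varphi$, put

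$$a_\psi(x)=\max_{y\in M}\big(|\psi(y)|+|\nabla\psi(y)|/\omega\big)\,e^{-\omega\operatorname{dist}(x,y)/2}.$$

The interior elliptic estimate at scale $1/\omega$ bounds the square of the bracket by $C\omega^k\int_{B(y,1/\omega)}\psi^2\,dm$. Thus $a_\psi(x)^2\le C\omega^k\int\psi(z)^2e^{-\omega\operatorname{dist}(x,z)}\,dm(z)$, and so

$$\|a_\psi\|_2\le C\|\psi\|_2, \tag{11}$$

with $C$ independent of $\omega$. Also $|a_\varphi-a_\psi|\le a_{\varphi-\psi}$, and $\log a_\varphi$ is $(\omega/2)$-Lipschitz. Define

$$V_\varphi=a_\varphi^{2/p-1}\,\nabla\varphi/\omega,\qquad f=a_\varphi^{1-2/p}\,\varphi/\omega,\qquad v=-(\operatorname{div}V_\varphi)\,m.$$

The field $V_\varphi$ is Lipschitz, so $v$ has bounded density and total mass zero.

*The norm of $v$ is bounded below.* Since $|1-2/p|\le1$, we have $|\nabla f|\le a_\varphi^{2/q}$. Hence $\|\nabla f\|_q\le C$, by (11) if $q<\infty$ and trivially if $q=\infty$. Since $\|\nabla\varphi\|_2=\omega$,

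$$\langle f,v\rangle=\omega^{-2}\int\Big(|\nabla\varphi|^2+(1-\tfrac2p)\,\varphi\,\nabla\varphi\cdot\nabla\log a_\varphi\Big)dm\ge\tfrac12.$$

So $\|v\|_{-1,p}\ge c$.

*The measure $v$ is almost invariant.* On the cone $|u|\le a$, the map $\Psi(a,u)=a^{2/p-1}u$ is continuous and homogeneous of degree $2/p$. By compactness and homogeneity, for each $\eta>0$ there is $C_\eta$ with

$$|\Psi(z)-\Psi(z')|^p\le\eta(|z|^2+|z'|^2)+C_\eta|z-z'|^2.$$

Apply this pointwise to $(a_\varphi,\nabla\varphi/\omega)$ and to the same pair for $\varphi\circ s^{-1}$, and integrate. By (10) and (11),

$$\|v-sv\|_{-1,p}\le\|V_\varphi-V_{\varphi\circ s^{-1}}\|_p\to0\qquad(s\in S).$$

*Passing to probability measures.* Fix one $v$ in the sequence and put $\mu_\tau=m+\tau v$. For small $\tau>0$ we have $\mu_\tau\ge m/2$. Lemma A.1, or duality if $p=1$, gives

$$W_p(\mu_\tau,s\mu_\tau)\le2p\,\tau\|v-sv\|_{-1,p},\qquad W_p(\mu_\tau,m)=\mathcal O(\tau).$$

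Moreover, $\liminf_{\tau\to0}W_p(\mu_\tau,m)/\tau\ge\|v\|_{-1,p}$. For $p=1$ this is duality. For $p>1$ it follows from Taylor's formula, which gives, for each smooth $h$,

$$\tau\langle h,v\rangle\le\|\nabla h\|_q\,W_p(\mu_\tau,m)+C_h\,W_p(\mu_\tau,m)^{\min(p,2)}.$$

If $S$ were a witness set with factor $K$, then (2) would give $\|v\|_{-1,p}\le2pK\max_{s\in S}\|v-sv\|_{-1,p}$ along the whole sequence. This is a contradiction. ∎

### B.3. Proof of Theorem 4

**Part (a).** Let $\nu=\nu_S$. Draw $g$ from Haar measure and $s$ from $\nu$ independently. Then draw $(x,y)$ from an optimal coupling of $\mu$ and $s\mu$. Form the two states $(g,gx)$ and $(gs,gy)$, and swap them with probability $1/2$. This exchangeable pair defines a stationary reversible Markov chain $(g_j,z_j)$, with $\mathbb E|z_1-z_0|^p\le\epsilon^p$.

Since $\nu$ is symmetric, the swap does not change the joint law of the group coordinates. Given $(g_0,g_1)$, the points $z_0$ and $z_1$ have laws $g_0\mu$ and $g_1\mu$. By induction, $(g_j)$ is the $\nu$-random walk, and given $g_0,\dots,g_j$ the point $z_j$ has law $g_j\mu$. Hence $(g_0^{-1}z_0,g_0^{-1}z_n)$ couples $\mu$ with $\nu^{*n}*\mu$.

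For $p\le2$, Schoenberg's theorem gives a map $\Phi$ into Hilbert space with $\|\Phi(z)-\Phi(z')\|^2=|z-z'|^p$. Apply the inequality $1-u^n\le n(1-u)$, valid on $[-1,1]$, to the self-adjoint transition operator of the chain. This yields

$$W_p(\mu,\nu^{*n}*\mu)^p\le\mathbb E|z_n-z_0|^p\le n\,\mathbb E|z_1-z_0|^p\le n\epsilon^p.$$

Proposition 1 on $M=G$, applied to the point mass at $e$, shows that $\nu^{*n}$ is within $Ce^{-cn}$ of Haar measure in $W_2$. Since $\mu$ is supported in the unit ball, $W_p(\nu^{*n}*\mu,\mu^G)\le Ce^{-cn}$. Take $n=\lceil C\log(1/\epsilon)\rceil$ and use (2).

**Part (b).** Let $M$ be the Stiefel manifold of $d\times2$ matrices with orthonormal columns. It is connected, and $SO(d)$ acts transitively on it. The map

$$M\times[0,1]^3\ni(x,y)\longmapsto\frac1{10}\,x\begin{pmatrix}2+y_1&y_3\\y_3&2+y_2\end{pmatrix}$$

takes values in the unit ball of $\mathbb R^{d\times2}$, and is equivariant when $G$ acts on the first factor alone. It is bi-Lipschitz, because polar decomposition is smooth on matrices of rank two. So it suffices to work in $M\times[0,1]^3$.

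*A graph of bounded degree.* For small $h>0$, take a maximal $h$-separated set $x_1,\dots,x_n$ in $M$. Take a Borel partition of $M$ with $B(x_i,h/2)\subseteq Q_i\subseteq\overline B(x_i,h)$. Then $n\asymp h^{-k}$ and $m(Q_i)\le C/n$.

Form a bipartite graph $H$ on vertices $a_1,\dots,a_n,b_1,\dots,b_n$ by joining $a_i$ to $b_j$ whenever $sQ_i$ meets $Q_j$ for some $s\in S\cup\{e\}$. Its degrees are bounded by a constant $\kappa\ge2$ that does not depend on $h$. Draw the edge $a_ib_j$ in $[0,1]^3$ as the segment

$$y_{ij}(t)=\big((1-t)\,i/n,\ t\,j/n,\ t\big),\qquad0\le t\le1.$$

These segments have length at most $\sqrt3$, and they meet only at shared endpoints.

*The measure.* Put $N=\lceil(9n)^{(p+1)/(p-1)}\rceil$. Let $Y$ be the set of points $y_{ij}(l/N)$, over all edges and all $0\le l\le N$. Put $Z=|Y|+1$ and

$$\alpha_i=\frac1Z\Big(\delta_{a_i}+\sum_{y\in Y}\delta_y\Big).$$

Define $\rho>0$ by

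$$\epsilon^p=\frac{2N}{Z}\Big(\frac{\sqrt3\,\rho}{N}\Big)^p. \tag{12}$$

The numbers $n$, $N$ and $Z$ are at most $h^{-C}$. We may therefore take $h=\epsilon^\beta$, with $\beta>0$ a small constant, so that $\rho\le1$ and $h/Z\ge\sqrt\epsilon$. Let $\mu$ be the law of $(x,\rho y)$, where $x\sim m$, and $y\sim\alpha_i$ when $x\in Q_i$.

*The set $S$ barely moves $\mu$.* Couple $\mu$ and $s\mu$ so that their $M$-coordinates agree. Over a point of $sQ_i\cap Q_j$, we must transport $\alpha_i$ to $\alpha_j$, scaled by $\rho$. If $i\ne j$, then $a_i,b_j,a_j$ is a path in $H$. Move mass $1/Z$ across each of its $2N$ small steps. By (12), $W_p(\mu,s\mu)\le\epsilon$.

*A test function.* Put $J=\lfloor\log n/(2\log\kappa)\rfloor$, so that $J\ge c\log(1/\epsilon)$. On the vertices, define $\psi_i=(J-\operatorname{dist}_H(a_i,\cdot))_+$. Extend $\psi_i$ to be constant on each outer third of every edge and affine on the middle third. We claim that each of these functions $\psi$ satisfies

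$$|\psi(y)-\psi(y')|\le3N^{p-1}|y-y'|^p\qquad(y,y'\in Y). \tag{13}$$

For $y\neq y'$ there are three cases.

- If $y$ and $y'$ lie on one edge, the left side is at most $3|y-y'|$, and $|y-y'|\ge1/N$.
- If $|y-y'|\ge1/(9n)$, the left side is at most $J\le n$, and the claim follows from the choice of $N$.
- Otherwise $y=y_{ij}(t)$ and $y'=y_{i'j'}(t')$ lie on different edges, and $|y_{ij}(t)-y_{i'j'}(t)|\le(1+\sqrt3)|y-y'|<1/(3n)$. Thus $(1-t)|i-i'|<1/3$ and $t|j-j'|<1/3$, and the same holds for $t'$. So both points lie in outer thirds next to a common vertex, and the left side is zero.

Let $\chi_i(x)=(1-2\operatorname{dist}(x,x_i)/h)_+$, which vanishes outside $Q_i$. Put

$$f(x,\rho y)=\sum_i\chi_i(x)\,\psi_i(y).$$

This function is $(4J/h)$-Lipschitz in $x$.

*The measure $\mu$ is far from invariant.* Under $\mu^G$, the variables $x\sim m$ and $y\sim\sum_jm(Q_j)\alpha_j$ are independent. Each $\psi_i$ is nonzero on at most $\kappa^J\le\sqrt n$ vertices, and $\sum_i\int\chi_i\,dm\ge c$. For small $\epsilon$ it follows that

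$$\langle f,\mu-\mu^G\rangle=\frac1Z\sum_i\Big(\int\chi_i\,dm\Big)\Big(J-\sum_jm(Q_j)\psi_i(a_j)\Big)\ge\frac{cJ}Z.$$

Let $w=W_p(\mu,\mu^G)$. Integrate the increments of $f$ against an optimal coupling, using the Lipschitz bound in $x$ and (13) in $y$. With (12), this gives

$$\frac{cJ}Z\le\frac{4J}h\,w+3N^{p-1}\rho^{-p}w^p\le\frac{4J}h\,w+\frac{C\,w^p}{Z\,\epsilon^p}.$$

So either $w\ge ch/Z\ge c\sqrt\epsilon$, or $w\ge c\,\epsilon J^{1/p}$. In both cases $w\ge c\,\epsilon\log^{1/p}(1/\epsilon)$ for small $\epsilon$, and (2) completes the proof. ∎
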